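# The Deficit of Near-Efficient Task Collaboration with Risk-Seeking Valuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider choosing one of $m$ task allocations for $n$ workers who may fail. Each worker privately knows a separate probability of success for each allocation, values lie in $[0,M]$, and utilities are linear in money and in the mechanism's lottery. If valuations are convex in each probability, efficiency requires only a deficit independent of $m$. We allow each probability to contribute a non-convexity of size $\gamma$, and put $G=n\gamma$. We then bound the least worst-case expected deficit of ex-post truthful, individually rational, randomised mechanisms with additive welfare loss $\varepsilon$. As $m,M\to\infty$ with $M=o(m)$, the deficit per allocation lies between $\psi_\varepsilon(G)$ and $\psi_\varepsilon(G+\gamma)$ for an explicit function $\psi_\varepsilon$. It is positive exactly when $\varepsilon<G$. We find the exact constant for one worker, and for any $n$ when $\varepsilon$ is small. For the largest expected utility that must be left to a single agent, we find the exact constant for all $n$ and all $\varepsilon<G$: it is $(G-\varepsilon-\varepsilon\ln(G/\varepsilon))/n$ per allocation.

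## Introduction

We consider a requester who must choose among many plans for a team of workers, any of whom may fail at her part. The workers know their own chances and have their own preferences over the plans. The value of a plan need not be linear in these chances. A sponsor of research, for instance, may value a one-in-ten chance of a breakthrough at much more than a tenth of a certain one. Our goal is to find how much money it takes to choose a nearly optimal plan in such cases.

Porter et al. (2008) showed how to handle execution uncertainty by post-execution verification (PEV), which makes payments depend on who succeeded. Zhao, Ramchurn and Jennings (2015) proved that the PEV-based mechanism is ex-post truthful in a general model exactly when valuations are multilinear in the probabilities of success. They left open the design of mechanisms for agents who are not risk-neutral.

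Their necessity result concerns one payment rule. In a related model with a public welfare function, Cai et al. (2013, Theorems 4 and 5) showed that some deterministic truthful mechanism is efficient exactly when welfare is convex in each agent's prediction. This covers risk aversion but not risk seeking. Cowgill (2026) priced departures from convexity for one agent and two actions, finding the least expected rent that implements a given cutoff rule under a prior. Chen et al. (2014) showed that a lottery with full support can elicit predictions about all actions, although only one is taken. To our knowledge, the deficit needed for a given welfare guarantee has not been determined, nor has its dependence on the numbers of allocations and workers.

In this paper, we prove a lower bound on this deficit for all randomised mechanisms with execution-dependent payments, and construct a mechanism that nearly meets it. For $\varepsilon>0$ and $w\ge0$, let

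$$
\varphi_\varepsilon(w)=\int_0^w\max\Big\{0,1-\frac\varepsilon t\Big\}dt,
\qquad
\psi_\varepsilon(w)=\sup_{0<s<1}\frac{\varphi_\varepsilon(sw)}{\ln\frac1{1-s}}.
$$

Thus $\varphi_\varepsilon(w)$ is $0$ for $w\le\varepsilon$, and $w-\varepsilon-\varepsilon\ln(w/\varepsilon)$ otherwise. It is convex, nondecreasing and 1-Lipschitz.

Suppose that each worker's probability contributes a non-convexity of at most $\gamma$ (Definition 3), and put $G=n\gamma$. Let the number $m$ of allocations and the bound $M$ on values grow, with $M=o(m)$. For ex-post truthful, individually rational mechanisms with welfare loss at most $\varepsilon$, we show the following.

- The least worst-case deficit lies between $m\psi_\varepsilon(G)-o(m)$ and $m\psi_\varepsilon(G+\gamma)+o(m)$. The upper bound for $n$ workers is thus the lower bound for $n+1$.
- For one worker, or for small $\varepsilon$, it is $mn\varphi_\varepsilon(\gamma)+o(m)$.
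- The largest expected utility that must be left to one agent is $m\varphi_\varepsilon(G)/n+o(m)$.

A loss of $G$ can be guaranteed with deficit $(n+1)^2M$, however many allocations there are. Once $M$ is large enough, any smaller loss forces a deficit proportional to $m$, even though only one allocation is executed.

| $\varepsilon/G$ | 0.01 | 0.1 | 0.5 | 1 |
|---|---|---|---|---|
| $\psi_\varepsilon(G)/G$ | 0.72 | 0.35 | 0.046 | 0 |
| $\varphi_\varepsilon(G)/G$ | 0.94 | 0.67 | 0.15 | 0 |

*Table 1: Rounded values of the two rates.*

## The Model

We use the model of Zhao, Ramchurn and Jennings (2015), with bounded values and with lotteries allowed. There is a set of workers $N=\{1,\dots,n\}$, a requester $0$ who executes nothing, and a set $T$ of $m\ge2$ allocations. Under allocation $\tau$, worker $i$ completes her tasks with **probability of success (PoS)** $p_i^\tau\in[0,1]$, independently of the others. Write $p_i=(p_i^\tau)_{\tau\in T}$ and $p^\tau=(p_i^\tau)_{i\in N}$.

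Each agent $j\in\{0\}\cup N$ has a valuation $v_j:T\times[0,1]^N\to[0,M]$, which is Lipschitz in the PoS. The private **type** is $\theta_i=(v_i,p_i)$ for a worker and $\theta_0=v_0$ for the requester. Profiles $\theta$ range over a product space $\Theta$. Let

$$
V_{-j}=\sum_{k\ne j}v_k,\qquad W_\tau(\theta)=\sum_{j=0}^n v_j(\tau,p^\tau).
$$

A **mechanism** $(q,x)$ receives reports $\hat\theta\in\Theta$ and draws $\tau$ from a lottery $q(\hat\theta)$ on $T$. It observes the outcomes $o\in\{0,1\}^N$ and charges agent $j$ the amount $x_j(\hat\theta,\tau,o)\in\mathbb R$. If the true profile is $\theta$, her expected utility is

$$
u_j(\hat\theta;\theta)=\sum_\tau q_\tau(\hat\theta)\Big(v_j(\tau,p^\tau)-\mathbb E_{o\sim p^\tau}\,x_j(\hat\theta,\tau,o)\Big).
$$

Attitudes to execution risk are therefore carried by $v_j$, while money and the mechanism's lottery enter linearly. Put $U_j(\theta)=u_j(\theta;\theta)$. Our lower bounds use a finite-dimensional type space, on which we assume that mechanisms are Borel measurable.

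### Solution Concepts

**Definition 1.** A mechanism is **ex-post truthful** if $U_j(\theta)\ge u_j((\hat\theta_j,\theta_{-j});\theta)$ for all $j$, $\theta$ and $\hat\theta_j$. It is **individually rational** if $U_j(\theta)\ge0$ for all $j$ and $\theta$. It is **$\varepsilon$-efficient** if, for all $\theta$,

$$
\max_\tau W_\tau(\theta)-q(\theta)\cdot W(\theta)\le\varepsilon .
$$

We call a mechanism with all three properties an **$\varepsilon$-mechanism**.

We require individual rationality only at truthful profiles. Zhao, Ramchurn and Jennings also require it when others misreport, and our lower bounds apply to that stronger notion as well.

**Definition 2.** The **deficit** of a mechanism is its largest expected net payout,

$$
\sup_\theta\Big(\sum_{j=0}^nU_j(\theta)-q(\theta)\cdot W(\theta)\Big).
$$

Its **peak rent** is $\sup_\theta\max_jU_j(\theta)$.

### Failure of the PEV-Based Mechanism

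Take one worker and two allocations $\tau,\tau'$. The requester values a success probability $y$ at $2y-y^2$. The worker has value $0.4$ and PoS $1/2$ for $\tau$, and value $0$ and PoS $1$ for $\tau'$. Then $\tau$ is efficient, with welfare $1.15$ against $1$.

Up to a constant, the PEV-based mechanism pays the worker $1$ for success and $0$ for failure. She gets $0.9$ from $\tau$ and $1$ from $\tau'$, so she gains by reporting value $0$ for $\tau$.

Her expected reward is linear in her PoS, and so it misses the concave term $y(1-y)$. One can offset that term with a convex bonus for her forecast. To leave her choice undistorted, the bonus must be offered for every allocation, chosen or not. We now determine how much of this expense can be avoided.

## The Deficit of Near-Efficient Mechanisms

Fix a concave Lipschitz function $g:[0,1]\to\mathbb R$ with $g(0)=g(1)=0$ and maximum $\gamma=g(p^\circ)>0$. Put $G=n\gamma$. We assume $M\ge4G$ throughout.

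**Definition 3.** A type space is **$g$-convex** if, for all profiles, all $i\in N$, all $\tau\in T$ and all $y_{-i}\in[0,1]^{N\setminus\{i\}}$, the function

$$
t\mapsto V_{-i}(\tau,(t,y_{-i}))-g(t)
$$

is convex on $[0,1]$.

For example, if the second derivative of each $V_{-i}$ in $i$'s PoS is at least $-\kappa$, we can take $g(t)=\kappa t(1-t)/2$ and $\gamma=\kappa/8$. The definition allows task dependencies and externalities.

Let $\ell_0=0$, and for $1\le k\le n$ let $\ell_k=\frac1n+\frac1{n-1}+\dots+\frac1{n-k+1}$. Define

$$
c_\varepsilon=\max_{1\le k\le n}\frac{\varphi_\varepsilon(k\gamma)}{\ell_k}.
$$

### A Linear Deficit is Sufficient

**Theorem 1.** *For every $\varepsilon>0$, every $g$-convex type space has an $\varepsilon$-mechanism with deficit at most $mc_\varepsilon+(n+1)^2M$. Moreover,*

$$
c_\varepsilon\le\psi_\varepsilon(G+\gamma)\le\psi_\varepsilon(G)+\gamma .
$$

The mechanism chooses the lottery that maximises welfare minus a penalty. Call a sequence $0=\Lambda_0,\Lambda_1,\dots,\Lambda_n$ **$\varepsilon$-admissible** if

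$$
\Lambda_k-\Lambda_j\ge\varphi_\varepsilon((k-j)\gamma)\quad\text{for all }j\le k.
$$

Given such a sequence, define, for $s\in[0,1]$ and $0\le k\le n$,

$$
P(s,k)=\max_{0\le j\le k}\Big\{\Lambda_j+\int_0^{(k-j)\gamma}\max\Big\{s,1-\frac\varepsilon t\Big\}dt\Big\}.
$$

**Lemma 1.** *The following hold, with $\varepsilon/0=\infty$.*

*(a) $P(0,k)=\Lambda_k$.*

*(b) $P(s,k+1)-P(s,k)\ge\gamma s$ for $k<n$.*

*(c) $0\le P(s',k)-P(s,k)\le(s'-s)\min\{G,\varepsilon/(1-s')\}$ for $s<s'$.*

*Proof.* For (a), at $s=0$ the $j$th term is $\Lambda_j+\varphi_\varepsilon((k-j)\gamma)\le\Lambda_k$, with equality at $j=k$.

For (b), increasing $k$ by one lengthens each interval of integration by $\gamma$, and the integrand is at least $s$.

For (c), raising $s$ to $s'$ raises the integrand by between $0$ and $s'-s$. The integrand changes only where $t<\varepsilon/(1-s')$, and each interval has length at most $G$. So the bounds hold for every term, and hence for the maximum. ∎

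For a PoS vector $y\in[0,1]^N$, let $B_1,\dots,B_n$ be independent Bernoulli variables with means $g(y_i)/\gamma$. These are auxiliary variables, unrelated to the execution outcomes. Put

$$
K(y)=\sum_iB_i,\qquad K_{-i}(y)=K(y)-B_i,\qquad \bar P(s,y)=\mathbb E\,P(s,K(y)).
$$

**Allocation.** Fix $0<\delta<1/m$. For each profile $\theta$, let $q(\theta)$ maximise the continuous function

$$
F_\theta(q)=\sum_\tau\big(q_\tau W_\tau(\theta)-\bar P(q_\tau,p^\tau)\big)
$$

over the lotteries with $q_\tau\ge\delta$ for all $\tau$. Break ties lexicographically.

**Payments.** Given reports $\hat\theta$, write $q=q(\hat\theta)$. For each worker $i$, let

$$
C_i^\tau(t)=q_\tau\hat V_{-i}(\tau,(t,\hat p^\tau_{-i}))-\bar P(q_\tau,(t,\hat p^\tau_{-i})).
$$

This function is convex. Indeed, conditioning on $B_i$ shows that its $\bar P$ term is a constant plus $\alpha g(t)$, where

$$
\alpha=\gamma^{-1}\,\mathbb E\big[P(q_\tau,K_{-i}+1)-P(q_\tau,K_{-i})\big]\ge q_\tau
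$$

by Lemma 1(b). Up to a constant, $C_i^\tau$ is therefore $q_\tau(\hat V_{-i}-g)+(\alpha-q_\tau)(-g)$, a sum of convex functions.

It is also Lipschitz, so it has a finite subgradient $\lambda_i^\tau$ at $\hat p_i^\tau$. We take the right derivative, or the left derivative at $1$. When $\tau$ is drawn, the amounts paid to the agents are

$$
-x_i=h_i+\sum_{\sigma\in T}C_i^\sigma(\hat p_i^\sigma)+\frac{\lambda_i^\tau}{q_\tau}(o_i-\hat p_i^\tau)\qquad(i\in N),
$$

$$
-x_0=h_0+\sum_{\sigma\in T}\big(q_\sigma\hat V_{-0}(\sigma,\hat p^\sigma)-\bar P(q_\sigma,\hat p^\sigma)\big),
$$

where

$$
h_i=G+\sum_\sigma\mathbb E\,\Lambda_{K_{-i}(\hat p^\sigma)+1},
\qquad
h_0=G+\sum_\sigma\mathbb E\,\Lambda_{K(\hat p^\sigma)}.
$$

No $h_j$ depends on agent $j$'s own report.

**Lemma 2.** *On a $g$-convex type space, this mechanism is ex-post truthful, individually rational and $(\varepsilon+m\delta(n+1)M)$-efficient. Furthermore,*

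$$
\text{deficit}\le m\max_{k<n}\,(n-k)(\Lambda_{k+1}-\Lambda_k)+n(n+1)M+(n+1)G, \tag{1}
$$

$$
\text{peak rent}\le m\max_{k<n}\,(\Lambda_{k+1}-\Lambda_k)+(n+1)M+G. \tag{2}
$$

*Proof. Truthfulness.* Suppose that everyone except worker $i$ is truthful, and that her report leads to the lottery $q$. Her expected receipts are

$$
h_i+\sum_\tau\big(C_i^\tau(\hat p_i^\tau)+\lambda_i^\tau(p_i^\tau-\hat p_i^\tau)\big)\le h_i+\sum_\tau C_i^\tau(p_i^\tau).
$$

Adding her expected value shows that her utility is at most $h_i+F_\theta(q)\le h_i+F_\theta(q(\theta))$. A truthful report attains this bound. When the workers are truthful, the requester's utility is exactly $h_0+F_\theta(q)$, so the truth is optimal for her too.

*Efficiency.* Let $q=q(\theta)$, let $\tau^*$ maximise $W_\tau$, and write $q^*=q_{\tau^*}<1$. Take $\tau\ne\tau^*$ with $q_\tau>\delta$, and move a small mass $\eta$ from $\tau$ to $\tau^*$. By Lemma 1(c), this changes $F_\theta$ by at least

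$$
\eta(W_{\tau^*}-W_\tau)-\frac{\eta\,\varepsilon}{1-q^*-\eta}.
$$

The change cannot be positive, so letting $\eta\to0$ gives $W_{\tau^*}-W_\tau\le\varepsilon/(1-q^*)$. These allocations have total probability at most $1-q^*$, so they contribute at most $\varepsilon$ to the loss. Those with $q_\tau=\delta$ contribute at most $m\delta(n+1)M$.

*Utilities.* By Lemma 1(a) and (c),

$$
0\le\sum_\tau\big(\bar P(q_\tau,p^\tau)-\mathbb E\,\Lambda_{K(p^\tau)}\big)\le G.
$$

Put $r_0=0$ and $r_i=\sum_\tau\mathbb E[\Lambda_{K_{-i}(p^\tau)+1}-\Lambda_{K(p^\tau)}]$. Since $U_j=h_j+F_\theta(q)$, we obtain

$$
r_j+q\cdot W\le U_j\le r_j+q\cdot W+G .
$$

The difference $\Lambda_{K_{-i}+1}-\Lambda_K$ is zero if $B_i=1$. For each of the $n-K$ workers with $B_i=0$, it is $\Lambda_{K+1}-\Lambda_K\ge0$. Together with $0\le q\cdot W\le(n+1)M$, this gives individual rationality, (1) and (2). ∎

*Proof of Theorem 1.* Since $c_\varepsilon$ is continuous in $\varepsilon$, we can choose $0<\varepsilon'<\varepsilon$ with $m(c_{\varepsilon'}-c_\varepsilon)\le M$. Let $\Lambda_k=c_{\varepsilon'}\ell_k$. This sequence is $\varepsilon'$-admissible because $\ell_k-\ell_j\ge\ell_{k-j}$. It also satisfies $(n-k)(\Lambda_{k+1}-\Lambda_k)=c_{\varepsilon'}$.

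Apply Lemma 2 with $\varepsilon'$, taking $\delta$ so small that $m\delta(n+1)M\le\varepsilon-\varepsilon'$. As $G\le M/4$, inequality (1) gives the stated deficit.

For the last claim, put $s=k/(n+1)$. Then $k\gamma=s(G+\gamma)$, and

$$
\ell_k\ge\int_{n+1-k}^{n+1}\frac{dt}t=\ln\frac1{1-s}.
$$

Hence $c_\varepsilon\le\psi_\varepsilon(G+\gamma)$. Finally, $\psi_\varepsilon$ is 1-Lipschitz, because $\varphi_\varepsilon$ is 1-Lipschitz and $s\le\ln\frac1{1-s}$. ∎

### A Linear Deficit is also Necessary

Let $\Theta^g$ be the following $g$-convex type space. The requester has the single, publicly known valuation $v_0(\tau,y)=\sum_ig(y_i)$. Worker $i$ has an arbitrary PoS vector and a valuation $v_i(\tau,y)=z_i^\tau$, with $z_i\in[0,M]^T$ arbitrary.

**Theorem 2.** *Every $\varepsilon$-mechanism on $\Theta^g$ has deficit at least*

$$
m\cdot\max\Big\{n\varphi_\varepsilon(\gamma),\ \psi_\varepsilon(G)-\frac{8nG^2}M\Big\}-\frac{nM}2 .
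$$

The main difficulty is that one worker's PoS moves welfare by at most $\gamma$, which may be far below $\varepsilon$. The incentive constraints of different workers must therefore be combined. We first derive a local inequality for each worker and each allocation, and then add these inequalities so that their unknown terms cancel.

Fix an $\varepsilon$-mechanism on $\Theta^g$ with finite deficit $D$. Its truthful utilities are then bounded. For fixed reports, worker $i$'s utility is affine in $p_i^\tau$, and is affine in $z_i^\tau$ with slope $q_\tau$. Since $U_i$ is the maximum over her reports, two standard facts follow (Rochet 1987):

- **(F1)** $U_i$ is convex in $p_i^\tau$.
- **(F2)** When only $z_i^\tau$ varies, the change in $U_i$ is the integral of $q_\tau$ with respect to $z_i^\tau$.

Take independent variables $\zeta_i^\tau$, uniform on $[0,M/4]$, and $\omega_i^\tau$, Bernoulli with mean $p^\circ$. Let

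$$
\xi_i^\tau=\frac M2+\zeta_i^\tau-\frac1n\sum_{j\in N}\zeta_j^\tau\in\Big[\frac M4,\frac{3M}4\Big].
$$

For each set $S\subseteq N\times T$, define a random profile $\theta^S$ by

$$
p_i^\tau=\begin{cases}p^\circ&\text{if }(i,\tau)\in S,\\ \omega_i^\tau&\text{otherwise,}\end{cases}
\qquad z_i^\tau=\xi_i^\tau-g(p_i^\tau).
$$

Thus $S$ records which outcomes are uncertain to the workers, and every allocation has welfare $nM/2$.

For $0\le t\le G$, let $\theta^S_{i\tau}(t)$ be $\theta^S$ with $z_i^\tau$ raised by $t$. All these profiles lie in $\Theta^g$, because $M\ge4G$. Let $k_\tau(S)=|\{i:(i,\tau)\in S\}|$, and define

$$
A_i(S)=\mathbb E\,U_i(\theta^S),\qquad
J_{i\tau}(S)=\int_0^{\gamma k_\tau(S)}\mathbb E\,q_\tau\big(\theta^S_{i\tau}(t)\big)\,dt .
$$

Individual rationality and the definition of the deficit give, for every $S$,

$$
A_i(S)\ge0,\qquad\sum_{i\in N}A_i(S)\le D+\frac{nM}2. \tag{3}
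$$

**Lemma 3.** *For all $S$, $i$ and $\tau$:*

*(a) $J_{i\tau}(S)\ge\varphi_\varepsilon(\gamma k_\tau(S))$, and $J_{i\tau}(S)=0$ if $k_\tau(S)=0$.*

*(b) If $(i,\tau)\notin S$ and $S^+=S\cup\{(i,\tau)\}$, then $A_i(S)-A_i(S^+)\ge J_{i\tau}(S^+)-J_{i\tau}(S)$.*

*(c) $|J_{i\tau}(S)-J_{1\tau}(S)|\le4G^2/M$.*

*Proof.* (a) At $\theta^S_{i\tau}(t)$, allocation $\tau$ beats every other allocation by exactly $t$. Hence $t(1-q_\tau)\le\varepsilon$, and so $q_\tau\ge\max\{0,1-\varepsilon/t\}$. Integrating gives the bound. If $k_\tau(S)=0$, the interval of integration has length zero.

(b) Put $k=k_\tau(S)$. By (F2),

$$
A_i(S)+J_{i\tau}(S)=\mathbb E\,U_i\big(\theta^S_{i\tau}(\gamma k)\big),
$$

$$
A_i(S^+)+J_{i\tau}(S^+)=\mathbb E\,U_i\big(\theta^{S^+}_{i\tau}(\gamma(k+1))\big).
$$

Both profiles on the right have $z_i^\tau=\xi_i^\tau+\gamma k$. They differ only in $p_i^\tau$, which is $\omega_i^\tau$ in the first and $p^\circ=\mathbb E\,\omega_i^\tau$ in the second. No other coordinate depends on $\omega_i^\tau$. By (F1) and Jensen's inequality, the first expectation is at least the second.

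(c) Let $i\ne1$. Adding $t$ to $\zeta_i^\tau$ and subtracting $t$ from $\zeta_1^\tau$ turns $\theta^S_{1\tau}(t)$ into $\theta^S_{i\tau}(t)$. This shift changes the law of $\zeta$ by at most $2t/(M/4)$ in total variation. The two expectations of $q_\tau\in[0,1]$ therefore differ by at most $8t/M$. Integrating over $t\le G$ gives the claim. ∎

Write $J_\tau=J_{1\tau}$ and $\beta=8G^2/M$. Parts (b) and (c) give

$$
A_i(S)-A_i(S^+)\ge J_\tau(S^+)-J_\tau(S)-\beta. \tag{4}
$$

The left side telescopes when we fix a worker and run through the allocations. The right side telescopes when we fix an allocation and run through the workers. The next construction does both on the same family of sets.

Assign a number $a_i$ to each worker and a number $b_\tau$ to each allocation, and put

$$
S(a,b)=\{(i,\tau):a_i<b_\tau\}.
$$

For $t\ge0$, let $S_{i\tau}(t)$ be this set after both $a_i$ and $b_\tau$ are reset to $t$. It does not contain $(i,\tau)$. Define

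$$
d_{i\tau}(t)=J_\tau\big(S_{i\tau}(t)\cup\{(i,\tau)\}\big)-J_\tau\big(S_{i\tau}(t)\big).
$$

The function $d_{i\tau}$ is bounded, and it does not depend on the original values of $a_i$ and $b_\tau$.

**Lemma 4.** *If the numbers $a_i,b_\tau$ are all positive and distinct, then for every worker $i$,*

$$
A_i(S(a,b))\ge\sum_{\tau:\,b_\tau<a_i}d_{i\tau}(b_\tau)-m\beta, \tag{5}
$$

*and for every allocation $\tau$ and every $L>0$,*

$$
\sum_{i:\,a_i<L}d_{i\tau}(a_i)\ge\varphi_\varepsilon\big(\gamma\,|\{i:a_i<L\}|\big). \tag{6}
$$

*Proof.* For (5), lower $a_i$ continuously to $0$, keeping the other numbers fixed. The set changes only when $a_i$ passes some $b_\tau$, at which point $S_{i\tau}(b_\tau)$ gains the pair $(i,\tau)$. Sum (4) over these steps, and use $A_i\ge0$ at the final set.

For (6), move $b_\tau$ continuously from $0$ to $L$, keeping the other numbers fixed. When it passes $a_i$, the set $S_{i\tau}(a_i)$ gains $(i,\tau)$, and $J_\tau$ changes by $d_{i\tau}(a_i)$. By Lemma 3(a), $J_\tau$ starts at zero, and its final value is at least the right side of (6). ∎

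*Proof of Theorem 2.* For the first bound, fix $i$. Start from $S=\emptyset$ and add the $m$ pairs $(i,\tau)$ one at a time. At each step $k_\tau$ goes from $0$ to $1$, so Lemma 3(a) and (b) show that $A_i$ falls by at least $\varphi_\varepsilon(\gamma)$. Hence $A_i(\emptyset)\ge m\varphi_\varepsilon(\gamma)$. Summing over $i$ and applying (3) proves the first bound.

For the second, fix $L>0$. Draw each $a_i$ from the exponential distribution with mean $1$, and each $b_\tau$ uniformly from $[0,L]$, all independently. The density of $a_i$ equals its tail probability, so

$$
\mathbb E\big[\mathbf 1_{b_\tau<a_i}\,d_{i\tau}(b_\tau)\big]
=\frac1L\int_0^Le^{-t}\,\mathbb E\,d_{i\tau}(t)\,dt
=\frac1L\,\mathbb E\big[\mathbf 1_{a_i<L}\,d_{i\tau}(a_i)\big].
$$

Sum this identity over $i$ and $\tau$. Apply (3) and (5) on the left and (6) on the right, and then use Jensen's inequality:

$$
D+\frac{nM}2+mn\beta
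\ \ge\ \frac mL\,\mathbb E\,\varphi_\varepsilon\big(\gamma|\{i:a_i<L\}|\big)
\ \ge\ \frac mL\,\varphi_\varepsilon\big(G(1-e^{-L})\big).
$$

Substituting $s=1-e^{-L}$ shows that the supremum of the right side over $L$ is $m\psi_\varepsilon(G)$. ∎

The theorem gives a deficit of order $m$ even for fixed $M$, provided that $\varepsilon<\gamma$, or that $\varepsilon<G$ and $M>8nG^2/\psi_\varepsilon(G)$. For large $m$, the deficit then exceeds the entire welfare of the best allocation by an arbitrarily large factor.

### Conditions for Matching Bounds

**Corollary 1.** *Fix $n$, $g$ and $\varepsilon>0$, and let $m,M\to\infty$ with $M=o(m)$. Let $D^*$ be the infimum of the deficits of $\varepsilon$-mechanisms on $\Theta^g$.*

1. *We have $\psi_\varepsilon(G)-o(1)\le D^*/m\le\psi_\varepsilon(G+\gamma)+o(1)$. The two constants differ by at most $G/n$.*
2. *If $\varepsilon<G$, then $D^*=\Theta(m)$. If $\varepsilon\ge G$, then $D^*\le(n+1)^2M$.*
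3. *We have $D^*/m\to n\varphi_\varepsilon(\gamma)$ if $n=1$, or if $\varphi_\varepsilon(\gamma)\ge2n\gamma/(2n+1)$. The latter holds for all sufficiently small $\varepsilon$.*

*Proof.* The first claim combines Theorems 1 and 2. The second follows because $\psi_\varepsilon(G)>0$ for $\varepsilon<G$, while $c_\varepsilon=0$ for $\varepsilon\ge G$.

For the third, it suffices to show that $k=1$ attains the maximum defining $c_\varepsilon$. This is immediate when $n=1$. For $2\le k\le n$,

$$
n\ell_k\ge\sum_{j=0}^{k-1}\Big(1+\frac jn\Big)\ge k\Big(1+\frac1{2n}\Big).
$$

The stated condition then gives $n\ell_k\varphi_\varepsilon(\gamma)\ge k\gamma\ge\varphi_\varepsilon(k\gamma)$. Finally, $\varphi_\varepsilon(\gamma)\to\gamma$ as $\varepsilon\to0$. ∎

## Extension to Individual Rents

A designer may wish to limit what any one agent gains, rather than the total paid out. Under the same limits, we can determine this cost for every $n$ and $\varepsilon$.

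**Theorem 3.** *For every $\varepsilon>0$, every $g$-convex type space has an $\varepsilon$-mechanism with peak rent at most*

$$
\frac mn\varphi_\varepsilon(G)+(n+2)M.
$$

*Every $\varepsilon$-mechanism on $\Theta^g$ has peak rent at least*

$$
\frac mn\varphi_\varepsilon(G)-\frac{8mG^2}M.
$$

*Hence, under the limits of Corollary 1, the least peak rent on $\Theta^g$, divided by $m$, tends to $\varphi_\varepsilon(G)/n$.*

*Proof.* For the upper bound, choose $0<\varepsilon'<\varepsilon$ with $m(\varphi_{\varepsilon'}(G)-\varphi_\varepsilon(G))\le M/2$, and let $\Lambda_k=k\varphi_{\varepsilon'}(G)/n$. This sequence is $\varepsilon'$-admissible because $\varphi_{\varepsilon'}$ is convex and vanishes at $0$. Apply Lemma 2 with $\delta$ chosen as in Theorem 1, and use (2).

For the lower bound, suppose that the peak rent $R$ is finite. The deficit is then finite too, so Lemma 4 applies. Draw all $a_i$ and $b_\tau$ independently and uniformly from $[0,1]$. For each $i$, apply (5) with $a_i$ replaced by $1$, and take expectations:

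$$
R\ge\sum_\tau\int_0^1\mathbb E\,d_{i\tau}(t)\,dt-m\beta .
$$

For each $\tau$, taking expectations in (6) with $L=1$ gives

$$
\sum_i\int_0^1\mathbb E\,d_{i\tau}(t)\,dt\ge\varphi_\varepsilon(G).
$$

Summing the first inequality over $i$ therefore yields $nR\ge m\varphi_\varepsilon(G)-mn\beta$. ∎

## Discussions

### Link to Forecast Elicitation

Several ingredients of our mechanism are known. Paying along a tangent to a convex function is the proper scoring rule construction of Savage (1971), which Cai et al. (2013) combined with Groves payments. Dividing by the probability of the chosen action follows Chen et al. (2014). Optimising over lotteries follows Dobzinski and Dughmi (2009), and Huang and Kannan (2012) did so with an entropy regulariser. The function $\bar P$ is a multilinear extension in the sense of Owen (1972), whose formula for the Shapley value also resembles the averaging in Theorem 3. The new ingredients are the penalty $P$ and the lower bound argument.

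That non-convexity forces rents is shown by Cowgill (2026) for one agent, in a model where the state is observed whichever action is taken. Such extra observation does not weaken our lower bounds. If the mechanism saw one independent trial of every worker under every allocation, facts (F1) and (F2) would still hold, and so would the proofs.

### When Success is Always Valuable

The requester's valuation in $\Theta^g$ is not monotone, but this is only for convenience. Let $\mu$ exceed the Lipschitz constant of $g$. Give the requester the increasing valuation $\sum_i(g(y_i)+\mu y_i)$, and give worker $i$ the valuation $z_i^\tau+\mu(1-y_i)$, which includes a cost of completion.

After enlarging the bound on values, this is again a $g$-convex type space. Facts (F1) and (F2) are unchanged, and every welfare rises by $n\mu$. The lower bounds therefore hold with $nM/2$ replaced by $nM/2+n\mu$, where $M$ still bounds the $z_i^\tau$.

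### Remaining Challenges

For fixed $n\ge2$ and intermediate $\varepsilon$, we have not found the exact deficit per allocation. Our bounds leave a gap of at most $G/n$.

Our upper bounds control expected payments. Realised payments contain a factor $1/q_\tau$ and can be very large, so limited liability would need a separate analysis.

Finally, the lower bounds are worst-case, and they use the freedom to give a worker a separate PoS for each allocation. For one worker who may receive any nonempty bundle of $k$ tasks, with bundle-specific PoS, they give a deficit of order $2^k$ for fixed $\varepsilon<\gamma$ and fixed $M$. Models that tie the PoS of different allocations together may be cheaper.

## Conclusions

We examined the cost of truthful task allocation when bounded valuations depart from convexity by at most $\gamma$ in each worker's probability of success. A welfare loss of $n\gamma$ can be guaranteed with a deficit independent of the number of allocations. With allocation-specific probabilities and a sufficiently wide range of values, every better guarantee requires a worst-case deficit linear in that number, even for randomised mechanisms. We determined the asymptotic rate of this deficit up to the effect of one extra worker, and the rate of the peak rent exactly. A natural next step is to find which structured models of execution uncertainty avoid this cost.
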